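\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title{Sharp Conditional Forms of Han's and Sz\'asz's Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar, Kurri, Chillara, and Prabhakaran (2026) showed that conditioning tightens Han's inequality for submodular functions, and deduced a strengthening of Sz\'asz's inequality for positive definite matrices. When $p$ indices lie outside the conditioning set, their determinantal bound multiplies Ky Fan's bound by $G_k^{p/k}$, where $G_k$ is the geometric mean of the normalized $k\times k$ principal minors of a Schur complement.

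We determine the best bounds that such averages can give. For general submodular functions, an elementary argument gives the optimal bound in terms of the conditional averages of orders at most $k$, and conditioning tightens it. Our main result is that determinants obey a stronger, nonlinear inequality. For real positive definite matrices and $2\le k\le p$, the factor $G_k^{p/k}$ can be replaced by $D_p(\rho_k)$, where $D_m(\rho)=(1-\rho)^{m-1}(1+(m-1)\rho)$ and $\rho_k\in[0,1)$ solves $D_k(\rho_k)=G_k$. This is the smallest valid factor depending only on $G_k$, $k$, and $p$, and it is strictly smaller than the earlier one unless the earlier bound is exact. The new bound is nonincreasing in $k$ and in the conditioning set. For $k<p$, it is exact precisely when the Schur complement is diagonally congruent to a nonnegative equicorrelation matrix. The inequalities extend to block matrices, and they also sharpen the conditional Fischer and eigenvalue inequalities.
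\end{abstract}

\section{Introduction}
Submodularity is the common source of many inequalities in information theory and matrix analysis~\cite{Fujishige05,MadimanT10}. The joint entropy of a subfamily of random variables is a submodular function of its index set, and so is the logarithm of a principal minor of a positive definite matrix. Han's inequality~\cite{Han78,Fujishige78} bounds the value of such a function on the whole ground set by a multiple of its average on $k$-element sets. For Gaussian vectors it becomes Sz\'asz's inequality, as explained by Dembo, Cover, and Thomas~\cite{DemboCT91}. The case $k=1$ is Hadamard's inequality.

Ky Fan~\cite{Fan55} improved Hadamard's inequality by passing to a Schur complement. Jakhar \emph{et al.}~\cite{JakharKCP26} extended this to every $k$ and every submodular function: the conditional Han bound never exceeds the unconditional one. They obtained stronger forms of Sz\'asz's and Fischer's inequalities, and of an eigenvalue inequality of Ky Fan. In later work~\cite[Theorem~3]{JakharKCP26b}, they wrote the gap in the Madiman--Tetali strong form of Han's inequality~\cite{MadimanT10} as a weighted sum of gaps of conditional Han bounds. Other recent work on principal minors concerns sharp constants for Ingleton-type ratios~\cite{BoegeB26} and majorization relations behind the classical inequalities~\cite{FallatMS26}.

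The bounds of Han type are linear in the logarithms of the minors. A separate line of work compares a correlation matrix with an equicorrelation matrix. Olkin~\cite{Olkin14} showed that the determinant does not decrease when all correlations are replaced by their mean, and Gao, Kirillova, and Tong~\cite{GaoKT19} showed the same for their root mean square. These results use only pairwise information. We prove a comparison with equicorrelation matrices for minors of every order, and show that conditioning strengthens it. The contributions are the following.

\begin{itemize}[leftmargin=*]
\item For every submodular function, we tighten the conditional Han bound of \cite[Theorem~4]{JakharKCP26} to the best bound in terms of the conditional averages of orders at most $k$, and keep the comparison with the unconditional bound (Theorem~\ref{thm:linear}). This step is elementary and rests on the classical concavity of subset averages.
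\item We prove a nonlinear Han inequality for submodular functions that satisfy an additional one-step condition, which we call regularity (Theorem~\ref{thm:nonlinear}). We then show that log-determinants of positive definite block matrices are regular (Proposition~\ref{prop:gauss}).
\item Our main result is the sharp form of the conditional Sz\'asz inequality \cite[Theorem~6]{JakharKCP26} for every order $k\ge2$ (Theorem~\ref{thm:det}). It is strictly tighter than that inequality whenever the latter is not an equality, and it implies the upper bound of \cite{GaoKT19}. For scalar entries we determine when the bound is exact, and show that further conditioning strictly improves it in all other cases. Sharper eigenvalue and Fischer inequalities follow (Corollaries~\ref{cor:eig} and~\ref{cor:fischer}).
\end{itemize}

\section{Preliminaries}
\textit{Notation}: Write $[a:b]=\{a,\dots,b\}$ and $Q^{\mathrm c}=[1:n]\setminus Q$. We abbreviate $\{i\}$ to $i$ and $Q\cup\{q\}$ to $Q+q$. The symbol $\avg$ denotes a uniform average, and $\binom Pk$ is the family of $k$-element subsets of $P$.

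Matrices are real, and positive definite matrices are symmetric. A matrix $K$ \emph{with $n$ blocks} is partitioned as $(K_{ij})_{i,j\in[1:n]}$, with square diagonal blocks of arbitrary sizes. In the \emph{scalar case} every block is $1\times1$. The principal submatrix formed by the blocks in $S$ is $K(S)$, its determinant is $|K(S)|$, and $|K(\emptyset)|=1$. The Schur complement of $K(Q)$ in $K$ is $K/Q$, with $K/\emptyset=K$. For $S\subseteq Q^{\mathrm c}$ it satisfies $|(K/Q)(S)|=|K(S\cup Q)|/|K(Q)|$; see~\cite{HornJ12}.

\begin{definition}[\cite{Fujishige05}]
A function $f:2^{[1:n]}\to\mathbb R$ is submodular if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq[1:n]$.
\end{definition}

We always assume $f(\emptyset)=0$ and put $f(S\mid Q)=f(S\cup Q)-f(Q)$. For disjoint arguments, define
\begin{align}
I_f(i;q\mid Q)&=f(i\mid Q)-f(i\mid Q+q),\\
T(S\mid Q)&=\sum_{i\in S}f(i\mid Q)-f(S\mid Q),\qquad
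T_k(P\mid Q)=\avg_{S\in\binom Pk}T(S\mid Q).
\end{align}
These quantities are nonnegative, and $T_1=0$. For entropy, $I_f$ is conditional mutual information and $T$ is conditional total correlation.

When $P=Q^{\mathrm c}$ and $p=|P|$, we also write, for $0\le j\le p$ and $1\le k\le p$,
\begin{align}
F_j(Q)&=\avg_{S\in\binom Pj}f(S\cup Q),\\
B_k(Q)&=f(Q)+\frac1{\binom{p-1}{k-1}}\sum_{S\in\binom Pk}f(S\mid Q)
=B_1(Q)-\frac pk\,T_k(P\mid Q).
\end{align}
Han's inequality is $f([1:n])\le B_k(\emptyset)$. Its conditional strengthening reads as follows.

\begin{theorem}[{\cite[Theorem~4]{JakharKCP26}}]\label{thm:old}
If $f$ is submodular and $1\le k\le|Q^{\mathrm c}|$, then $f([1:n])\le B_k(Q)\le B_k(\emptyset)$.
\end{theorem}

For a positive definite $K$ with $n$ blocks, $f(S)=\ln|K(S)|$ is submodular~\cite{HornJ12}. With $P=Q^{\mathrm c}$, $p=|P|$, and $c_S=|K(S\cup Q)|/|K(Q)|$, set
\begin{align}\label{eq:PiG}
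\Pi(Q)=|K(Q)|\prod_{i\in P}c_i,\qquad
G_k(Q)=\Bigg(\prod_{S\in\binom Pk}\frac{c_S}{\prod_{i\in S}c_i}\Bigg)^{1/\binom pk}.
\end{align}
Thus $\Pi(Q)=e^{B_1(Q)}$ is Ky Fan's bound on $|K|$, and $G_k(Q)=e^{-T_k(P\mid Q)}\in(0,1]$. For $k\ge2$, the equality case of Fischer's inequality~\cite{HornJ12} shows that $G_k(Q)=1$ exactly when $K/Q$ is block diagonal.

\begin{theorem}[{\cite[Theorem~6]{JakharKCP26}}]\label{thm:olddet}
In the scalar case, for $1\le k\le p$,
\begin{align}\label{eq:olddet}
|K|\le\Pi(Q)\,G_k(Q)^{p/k}\le\Pi(\emptyset)\,G_k(\emptyset)^{n/k}.
\end{align}
For $k<p$, the first inequality is an equality exactly when $K/Q$ is diagonal.
\end{theorem}

The rightmost member of \eqref{eq:olddet} is Sz\'asz's bound.

For $\rho\in[0,1)$, let $E_m(\rho)$ be the $m\times m$ matrix with diagonal entries $1$ and all other entries $\rho$. We call a matrix \emph{equicorrelated} if it equals $\Delta E_m(\rho)\Delta$ for some $\rho\in[0,1)$ and some invertible diagonal $\Delta$, whose entries may have either sign. Put
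\begin{align}
D_m(\rho)=|E_m(\rho)|=(1-\rho)^{m-1}\big(1+(m-1)\rho\big),\qquad \phi_m=-\ln D_m.
\end{align}
Then $\phi_1=0$ and
\begin{align}\label{eq:phiprime}
\phi_m'(\rho)=\frac{m(m-1)\rho}{(1-\rho)(1+(m-1)\rho)}.
\end{align}
For $m\ge2$, the function $\phi_m$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$.

\section{Sharpening the Conditional Han Inequality for Submodular Functions}
We first determine how far submodularity alone can improve Theorem~\ref{thm:old}. The bound $B_k(Q)$ is the value at $p$ of the line through $(0,F_0(Q))$ and $(k,F_k(Q))$. Starting the line at $j$ instead gives
\begin{align}
L_{j,k}(Q)=F_k(Q)+\frac{p-k}{k-j}\big(F_k(Q)-F_j(Q)\big),\qquad 0\le j<k\le p.
\end{align}
Since $T_k(P\mid Q)=k(F_1(Q)-F_0(Q))-(F_k(Q)-F_0(Q))$, we have for $k\ge2$
\begin{align}\label{eq:L1k}
L_{1,k}(Q)=B_1(Q)-\frac{p-1}{k-1}\,T_k(P\mid Q).
\end{align}

\begin{theorem}\label{thm:linear}
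Let $f$ be submodular, $P=Q^{\mathrm c}$, and $0\le j<k\le p=|P|$. Then
\begin{gather}
f([1:n])\le L_{k-1,k}(Q)\le\dots\le L_{0,k}(Q)=B_k(Q),\label{eq:linchain}\\
L_{j,k}(Q)\le L_{j,k}(Q')\quad\text{for every }Q'\subseteq Q.\label{eq:lincond}
\end{gather}
Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item $f([1:n])=L_{k-1,k}(Q)$ if and only if $I_f(i;i'\mid Q\cup W)=0$ for all $W\subseteq P$ with $|W|\ge k-1$ and all distinct $i,i'\in P\setminus W$.
\item For $1\le j<k<p$, we have $L_{j,k}(Q)<B_k(Q)$ if and only if $T_k(P\mid Q)>0$.
\item Some submodular $g$ has the same averages $F_0(Q),\dots,F_k(Q)$ as $f$ and satisfies $g([1:n])=L_{k-1,k}(Q)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The chain \eqref{eq:linchain} is a direct consequence of the concavity of $j\mapsto F_j(Q)$, which goes back to Fan~\cite{Fan67} and Han~\cite{Han78}. The comparison \eqref{eq:lincond} extends Theorem~\ref{thm:old}, which is the case $j=0$. By (iii), no smaller function of these averages bounds all submodular functions.
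\end{remark}

Appendix~\ref{app:linear} contains the proof. To go further, we measure total correlation on the scale set by equicorrelation matrices. For disjoint $P,Q$ and $2\le k\le|P|$, define the \emph{effective correlation of order $k$} by
\begin{align}
\rho_k(P\mid Q)=\phi_k^{-1}\big(T_k(P\mid Q)\big).
\end{align}
The next condition limits how much this quantity can grow when one element is removed from the conditioning set.

\begin{definition}\label{def:regular}
A submodular function $f$ is \emph{regular} if, for all pairwise disjoint $P,Q,\{q\}\subseteq[1:n]$ and all $2\le k\le|P|$,
\begin{align}\label{eq:regular}
1-\rho_k(P\mid Q)\ge e^{-x}\big(1-\rho_k(P\mid Q+q)\big),\qquad\text{where }x=\avg_{i\in P}I_f(i;q\mid Q).
\end{align}
\end{definition}

For $P=Q^{\mathrm c}$ and $2\le k\le p=|P|$, our nonlinear bound is
\begin{align}
N_k(Q)=B_1(Q)-\phi_p\big(\rho_k(P\mid Q)\big).
\end{align}

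\begin{theorem}\label{thm:nonlinear}
Let $f$ be a regular submodular function. For all disjoint $P,Q$ with $|P|\ge2$,
\begin{align}\label{eq:rhochain}
\rho_2(P\mid Q)\le\rho_3(P\mid Q)\le\dots\le\rho_{|P|}(P\mid Q).
\end{align}
If $P=Q^{\mathrm c}$ and $2\le k\le p=|P|$, then
\begin{gather}
f([1:n])=N_p(Q)\le\dots\le N_2(Q),\label{eq:Nchain}\\
N_k(Q)\le N_k(Q')\quad\text{for every }Q'\subseteq Q,\label{eq:Ncond}\\
N_k(Q)\le L_{1,k}(Q)\le B_k(Q).\label{eq:NL}
\end{gather}
Both inequalities in \eqref{eq:NL} are strict when $k<p$ and $T_k(P\mid Q)>0$.
\end{theorem}

\begin{remark}\label{rem:beyond}
For regular functions, Theorem~\ref{thm:nonlinear} also improves the best bound of Theorem~\ref{thm:linear}, using only the values $f(S\cup Q)$ with $|S|\le k$. The average of $F_i(Q\cup W)$ over $W\in\binom P{k-2}$ is $F_{i+k-2}(Q)$, so
\begin{align}
f([1:n])\le\avg_{W}N_2(Q\cup W)\le\avg_W L_{1,2}(Q\cup W)=L_{k-1,k}(Q).
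\end{align}
The second inequality is strict if $k<p$ and $2F_{k-1}(Q)-F_{k-2}(Q)-F_k(Q)>0$, because this difference equals $\avg_W T_2(P\setminus W\mid Q\cup W)$.
\end{remark}

\begin{remark}
A hypothesis beyond submodularity is necessary. For $f(S)=\min\{|S|,1\}$ and $n\ge3$, we have $N_2(\emptyset)<L_{1,2}(\emptyset)=f([1:n])$.
\end{remark}

We prove Theorem~\ref{thm:nonlinear} in Appendix~\ref{app:nonlinear}. Its hypothesis holds for all nondegenerate Gaussian vectors.

\begin{proposition}\label{prop:gauss}
For every positive definite matrix $K$ with $n$ blocks, $f(S)=\ln|K(S)|$ is regular. Equivalently, if $X_1,\dots,X_n$ are jointly Gaussian random vectors with nonsingular joint covariance and $h$ is differential entropy in nats, then $S\mapsto2h(X_S)$ is regular.
\end{proposition}

The two functions differ by a modular function, which affects neither $T$ nor $I_f$. The proof, in Appendix~\ref{app:gauss}, differentiates a mutual information in the signal strength and bounds the derivative by a linear estimate. This device is familiar from the relation between mutual information and mean-square error of Guo, Shamai, and Verd\'u~\cite{GuoSV05}.

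\section{Sharpening Sz\'asz's and Fischer's Inequalities for Matrix Determinants}
We now combine Theorem~\ref{thm:nonlinear} with Proposition~\ref{prop:gauss}. Recall $\Pi(Q)$ and $G_k(Q)$ from \eqref{eq:PiG}.

\begin{theorem}\label{thm:det}
Let $K$ be a positive definite matrix with $n$ blocks, let $Q\subseteq[1:n]$, and let $2\le k\le p=n-|Q|$. Let $\rho_k\in[0,1)$ solve $D_k(\rho_k)=G_k(Q)$, and put
\begin{align}
U_k(Q)=\Pi(Q)\,(1-\rho_k)^{p-1}\big(1+(p-1)\rho_k\big).
\end{align}
Then $\rho_2\le\dots\le\rho_p$, and
\begin{gather}
|K|=U_p(Q)\le\dots\le U_2(Q),\label{eq:Uchain}\\
U_k(Q)\le U_k(Q')\quad\text{for every }Q'\subseteq Q,\label{eq:Ucond}\\
U_k(Q)\le\Pi(Q)\,G_k(Q)^{\frac{p-1}{k-1}}\le\Pi(Q)\,G_k(Q)^{\frac pk}.\label{eq:Uold}
\end{gather}
For $k<p$, both inequalities in \eqref{eq:Uold} are strict unless $K/Q$ is block diagonal. In the scalar case, the following also hold.
\begin{enumerate}[label=(\roman*),nosep]
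\item For $k<p$, we have $|K|=U_k(Q)$ if and only if $K/Q$ is equicorrelated.
\item For $Q'\subsetneq Q$, we have $U_k(Q)=U_k(Q')$ if and only if $K/Q'$ is equicorrelated.
\item Some positive definite $n\times n$ matrix has the same $K(Q)$, $\Pi(Q)$, and $G_k(Q)$ as $K$, and has determinant $U_k(Q)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rightmost member of \eqref{eq:Uold} is the conditional bound of Theorem~\ref{thm:olddet}. The quantity $U_k(Q)$ is computed from that bound and Ky Fan's bound alone, and by (iii) it is the best upper bound those two numbers determine. By (i) and (ii), in the scalar case with $k<p$, conditioning on any further index strictly lowers $U_k(Q)$ unless it already equals $|K|$.
\end{remark}

\begin{remark}
Let $K$ be a correlation matrix and $Q=\emptyset$. The theorem says that, for a prescribed product of the $k\times k$ principal minors, the determinant is largest at a nonnegative equicorrelation matrix. For $k=2$, the number $1-\rho_2^2$ is the geometric mean of the numbers $1-K_{ij}^2$, $i<j$. Hence $\rho_2\ge\sigma$, where $\sigma$ is the root mean square correlation, with strict inequality unless all $|K_{ij}|$, $i<j$, agree. So the weakest bound in \eqref{eq:Uchain} already sharpens the inequality $|K|\le D_n(\sigma)$ of \cite{GaoKT19}. This case is a spherical counterpart of the Veljan--Korchm\'aros inequality~\cite{Korchmaros74}, which bounds the volume of a Euclidean simplex in terms of the product of its edge lengths.
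\end{remark}

\begin{remark}
For weak correlations, the new bound gains an order of accuracy. In the scalar case, let $K/Q=\Id+\varepsilon H$, where $H\ne0$ is fixed and has zero diagonal, and put $\mu=\avg_{i<j}H_{ij}^2$. As $\varepsilon\downarrow0$, we have $-\ln G_k(Q)=\binom k2\mu\varepsilon^2+O(\varepsilon^3)$. Since $\phi_k(\rho)=\binom k2\rho^2+O(\rho^3)$, it follows that $\rho_k^2=\mu\varepsilon^2+O(\varepsilon^3)$ for every $2\le k\le p$. Therefore
\begin{align}
\ln\frac{\Pi(Q)G_k(Q)^{p/k}}{|K|}=\frac{p(p-k)}2\,\mu\varepsilon^2+O(\varepsilon^3),
\qquad\text{whereas}\qquad
\ln\frac{U_k(Q)}{|K|}=O(\varepsilon^3).
\end{align}
\end{remark}

Theorem~\ref{thm:det} is proved in Appendix~\ref{app:det}. We test it on the matrix used in \cite{JakharKCP26}.

\begin{example}
Let $K$ be the $4\times4$ matrix with diagonal $(2,3,4,5)$ and all other entries $1$, so that $|K|=74$. For $k=2$, the bounds are as follows.
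\begin{center}
\begin{tabular}{lcc}
\hline
 & $Q=\emptyset$ & $Q=\{4\}$\\
\hline
Hadamard and Ky Fan, $\Pi(Q)$ & $120$ & $95.76$\\
Sz\'asz and Theorem~\ref{thm:olddet} & $97.32$ & $82.58$\\
Theorem~\ref{thm:linear}, $\exp L_{1,2}(Q)$ & $87.64$ & $78.61$\\
Theorem~\ref{thm:det}, $U_2(Q)$ & $74.94$ & $74.28$\\
\hline
\end{tabular}
\end{center}
The effective correlations in the two columns are $\rho_2\approx0.31536$ and $\rho_2\approx0.30656$.
\end{example}

The improvement carries over to products of eigenvalues.

\begin{corollary}\label{cor:eig}
Let $K$ be a positive definite $n\times n$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $2\le k\le m\le p\le n$, $0\le\ell\le n-p$, and $Q=[p+1:n]$. With $\rho=\rho_k([1:m]\mid Q)$ computed from $f(S)=\ln|K(S)|$,
\begin{align}\label{eq:eig}
\prod_{i=1}^{m+\ell}\lambda_i\le|K([p+1:p+\ell])|\;D_m(\rho)\prod_{i=1}^m\frac{|K(Q+i)|}{|K(Q)|}.
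\end{align}
\end{corollary}

The bound of \cite[Theorem~7]{JakharKCP26} is \eqref{eq:eig} with $D_k(\rho)^{m/k}$ in place of $D_m(\rho)$. It is strictly larger when $k<m$ and $\rho>0$.

Finally, the block case gives a correction factor in Fischer's inequality.

\begin{corollary}\label{cor:fischer}
Let $K$ be a positive definite $n\times n$ matrix, let $S_1,\dots,S_m$ be a partition of $Q^{\mathrm c}$, and let $2\le k\le m$. With $c_S=|K(S\cup Q)|/|K(Q)|$, define $\rho\in[0,1)$ by
\begin{align}
D_k(\rho)=\Bigg(\prod_{A\in\binom{[1:m]}k}\frac{c_{\bigcup_{i\in A}S_i}}{\prod_{i\in A}c_{S_i}}\Bigg)^{1/\binom mk}.
\end{align}
Then $|K|\le D_m(\rho)\,|K(Q)|\prod_{i=1}^mc_{S_i}$. The factor $D_m(\rho)$ is less than $1$ unless $K/Q$ is block diagonal with respect to the partition.
\end{corollary}

Omitting $D_m(\rho)$ gives the conditional Fischer bound of \cite[Theorem~8]{JakharKCP26}. Computing the factor requires the additional minors indexed by $Q$ together with $k$ parts. Both corollaries are derived in Appendix~\ref{app:cor}.

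\appendices

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Write $b_t=F_t(Q)$. For $0\le t\le p-2$,
\begin{align}\label{eq:concave}
2b_{t+1}-b_t-b_{t+2}=\avg I_f(i;i'\mid Q\cup W)\ge0,
\end{align}
where the average is over $W\in\binom Pt$ and distinct $i,i'\in P\setminus W$. Hence $(b_t)$ is concave. The slope $(b_k-b_j)/(k-j)$ is therefore nonincreasing in $j$, and $f([1:n])=b_p\le b_k+(p-k)(b_k-b_{k-1})$. This proves \eqref{eq:linchain}.

The last inequality is an equality exactly when $(b_t)$ is affine on $[k-1:p]$, which by \eqref{eq:concave} gives (i). For $1\le j<k<p$, the equality $L_{j,k}(Q)=L_{0,k}(Q)$ holds exactly when $(b_t)$ is affine on $[0:k]$. This is equivalent to $T_k(P\mid Q)=k(b_1-b_0)-(b_k-b_0)=0$, which gives (ii).

For (iii), put $\gamma(t)=b_t-b_0$ for $t\le k$, and continue $\gamma$ affinely with slope $b_k-b_{k-1}$. Define
\[
g(A)=\gamma(|A\cap P|)+b_0\frac{|A\cap Q|}{|Q|},
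\]
omitting the second term if $Q=\emptyset$. Since $\gamma$ is concave, $g$ is submodular, and it has the required values.

For \eqref{eq:lincond}, it suffices to treat $Q=Q'+q$ with $q\notin Q'$. Let $m=p+1$ and $a_t=\avg_{S\in\binom Pt}f(S\cup Q')$. Separating the subsets of $P+q$ according to whether they contain $q$ gives
\[
F_t(Q')=\frac{m-t}m\,a_t+\frac tm\,b_{t-1}.
\]
Here and below, terms with coefficient zero are omitted. Substitution yields
\begin{align}
L_{j,k}(Q')=b_{k-1}+\frac{m-k}m\left[(m-j)\frac{a_k-a_j}{k-j}+j\,\frac{b_{k-1}-b_{j-1}}{k-j}\right].
\end{align}
Let $\theta=(b_k-b_j)/(k-j)$. The first quotient in the brackets is at least $\theta$, by submodularity averaged over nested pairs of subsets of $P$ of sizes $j$ and $k$. By concavity, the second quotient is at least $\theta$, and $b_{k-1}+\theta\ge b_k$. Thus
\[
L_{j,k}(Q')\ge b_{k-1}+(m-k)\theta\ge b_k+(p-k)\theta=L_{j,k}(Q).
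\]

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}
We need two scalar inequalities.

\begin{lemma}\label{lem:scalar}
Let $2\le k<\ell$ be integers, let $r,s,\rho\in[0,1)$, and let $x\in\mathbb R$ satisfy $\delta:=x+\ln\frac{1-s}{1-r}\ge0$. Put
\[
\kappa=\frac{(\ell-1)(1+(k-1)s)}{(k-1)(1+(\ell-1)s)},\qquad
d_j=(j-1)x+\phi_{j-1}(r)-\phi_j(s)\quad(j\ge2).
\]
\begin{enumerate}[label=(\alph*),nosep]
\item $\phi_\ell(\rho)-\phi_\ell(s)\le\frac\ell k\kappa\,\big(\phi_k(\rho)-\phi_k(s)\big)$, with equality only if $\rho=s$.
\item $\kappa d_k\le d_\ell$. If $s>0$, equality forces $\delta=0$ and $r=s/(1+s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\kappa$ as a function $\kappa(s)$. It is strictly decreasing, and $1<\kappa(s)\le\kappa(0)=\frac{\ell-1}{k-1}$. By \eqref{eq:phiprime}, $\phi_\ell'(t)=\frac\ell k\kappa(t)\phi_k'(t)$. So the left side of (a) minus the right side equals
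\[
\frac\ell k\int_s^\rho\big(\kappa(t)-\kappa(s)\big)\phi_k'(t)\,dt,
\]
which is negative whenever $\rho\ne s$.

For (b), let $\tau=r/(1-r)$. Then $\phi_{j-1}(r)=-(j-1)\ln(1-r)-\ln(1+(j-1)\tau)$, and therefore
\[
d_j=(j-1)\delta-\ln\frac{1+(j-1)\tau}{1+(j-1)s}.
\]
Put $\xi=\frac{(k-1)(\tau-s)}{1+(k-1)s}$. The fraction inside the logarithm is $1+\xi>0$ for $j=k$, and $1+\kappa\xi>0$ for $j=\ell$. Hence
\[
d_\ell-\kappa d_k=\big[\ell-1-\kappa(k-1)\big]\delta+\big[\kappa\ln(1+\xi)-\ln(1+\kappa\xi)\big].
\]
The coefficient of $\delta$ is nonnegative, and it is positive if $s>0$. Since $\kappa>1$, Bernoulli's inequality shows that the last bracket is nonnegative and vanishes only for $\xi=0$, that is, for $\tau=s$.
\end{proof}

We prove \eqref{eq:rhochain} by induction on the size $m$ of the first argument, for all conditioning sets at once. For $m=2$ there is nothing to prove. Let $m\ge3$, and write the first argument as $P+q$, where $|P|=m-1$ and $P,Q,\{q\}$ are pairwise disjoint. Fix $2\le k<m$ and set
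\begin{align}\label{eq:params}
\rho=\rho_k(P+q\mid Q),\quad s=\rho_k(P\mid Q),\quad r=\rho_k(P\mid Q+q),\quad x=\avg_{i\in P}I_f(i;q\mid Q).
\end{align}
Regularity says exactly that $\delta\ge0$ in Lemma~\ref{lem:scalar}.

For $S\subseteq P$, the definitions give $T(S+q\mid Q)=\sum_{i\in S}I_f(i;q\mid Q)+T(S\mid Q+q)$. Consequently, for $2\le j\le m$,
\begin{align}\label{eq:split}
T_j(P+q\mid Q)=\frac{m-j}m\,T_j(P\mid Q)+\frac jm\big[(j-1)x+T_{j-1}(P\mid Q+q)\big],
\end{align}
where the first term is absent for $j=m$.

We have $T_{k-1}(P\mid Q+q)\le\phi_{k-1}(r)$. For $k=2$ both sides vanish, and for $k\ge3$ this is the induction hypothesis. So \eqref{eq:split} with $j=k$ gives $\phi_k(\rho)-\phi_k(s)\le\frac kmd_k$. By Lemma~\ref{lem:scalar}, for every $\ell>k$,
\begin{align}\label{eq:master}
\phi_\ell(\rho)-\phi_\ell(s)\le\frac\ell k\kappa\,\big(\phi_k(\rho)-\phi_k(s)\big)\le\frac\ell m\kappa\,d_k\le\frac\ell m\,d_\ell.
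\end{align}

Now use \eqref{eq:split} with $j=k+1$. By definition, $T_k(P\mid Q+q)=\phi_k(r)$. If $k+1<m$, the induction hypothesis also gives $T_{k+1}(P\mid Q)\ge\phi_{k+1}(s)$. Whether or not $k+1<m$, we obtain
\[
T_{k+1}(P+q\mid Q)\ge\phi_{k+1}(s)+\frac{k+1}m\,d_{k+1}\ge\phi_{k+1}(\rho),
\]
where the last step is \eqref{eq:master} with $\ell=k+1$. Thus $\rho_{k+1}(P+q\mid Q)\ge\rho$, which completes the induction.

Next take $\ell=m$ in \eqref{eq:master}. This gives
\begin{align}\label{eq:onestep}
\phi_m(\rho)\le(m-1)x+\phi_{m-1}(r).
\end{align}
If $P+q=Q^{\mathrm c}$, then $B_1(Q)-B_1(Q+q)=(m-1)x$. In that case \eqref{eq:onestep} is precisely the inequality $N_k(Q+q)\le N_k(Q)$. Iterating it proves \eqref{eq:Ncond}.

For the remaining claims, let $P=Q^{\mathrm c}$ as in the statement. We have $N_p(Q)=B_1(Q)-T(P\mid Q)=f([1:n])$, so \eqref{eq:Nchain} follows from \eqref{eq:rhochain}. If $k=p$, the three members of \eqref{eq:NL} coincide. If $k<p$ and $0<t<1$, then
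\[
\frac{\phi_p'(t)}{\phi_k'(t)}=\frac{p-1}{k-1}\left(1+\frac{(p-k)(1-t)}{k(1+(p-1)t)}\right)>\frac{p-1}{k-1}>\frac pk.
\]
Integration gives $\phi_p(t)>\frac{p-1}{k-1}\phi_k(t)>\frac pk\phi_k(t)$ for $0<t<1$, and all three vanish at $t=0$. Taking $t=\rho_k(P\mid Q)$ and using \eqref{eq:L1k} proves \eqref{eq:NL} and its strictness.

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
For a positive definite matrix $M$ with $p$ blocks, let $T_k(M)$ and $\rho_k(M)$ denote $T_k([1:p]\mid\emptyset)$ and $\rho_k([1:p]\mid\emptyset)$ for the function $S\mapsto\ln|M(S)|$. Both are invariant under $M\mapsto\Delta M\Delta^\tp$ for invertible block diagonal $\Delta$. Vectors are partitioned in the same way as $M$, and $a_S=(a_i)_{i\in S}$. The main step concerns a rank-one update.

\begin{lemma}\label{lem:rankone}
Let $M$ be positive definite with $p$ blocks and identity diagonal blocks. Let $2\le k\le p$ and $r=\rho_k(M)$, and assume $\rho_2(M)\le r$. Then, for every vector $a$,
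\begin{align}\label{eq:rankone}
1-\rho_k(M+aa^\tp)\ge e^{-x}(1-r),\qquad\text{where }x=\frac1p\sum_{i=1}^p\ln(1+\|a_i\|^2).
\end{align}
In the scalar case, equality with $a\ne0$ implies that $a=\alpha\epsilon$ and $M_{ij}=r\epsilon_i\epsilon_j$ for $i\ne j$, for some $\alpha>0$ and $\epsilon\in\{-1,1\}^p$.
\end{lemma}

\begin{proof}
\emph{Step 1: a spectral bound.} For $i\ne j$, let $\sigma_{ij}<1$ be the operator norm of $M_{ij}$. Then $|M(\{i,j\})|=|\Id-M_{ij}M_{ij}^\tp|\le1-\sigma_{ij}^2$. The geometric mean of these determinants is $1-\rho_2(M)^2$, so the AM--GM inequality gives
\begin{align}\label{eq:rms}
\sum_{i\ne j}\sigma_{ij}^2\le p(p-1)\rho_2(M)^2\le p(p-1)r^2.
\end{align}
Every vector $z$ satisfies $\sum_{i\ne j}\|z_i\|^2\|z_j\|^2\le\frac{p-1}p\|z\|^4$. By Cauchy--Schwarz,
\begin{align}\label{eq:spectral}
z^\tp(M-\Id)z\le\sum_{i\ne j}\sigma_{ij}\|z_i\|\|z_j\|\le(p-1)r\|z\|^2.
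\end{align}

\emph{Step 2: a differential inequality.} We may assume $a\ne0$. All averages over $S$ below run over $\binom{[1:p]}k$. For $t\in[0,1]$, put
\[
J(t)=\avg_S\ln\big(1+t\,a_S^\tp M(S)^{-1}a_S\big),\qquad
y(t)=\frac1p\sum_i\ln(1+t\|a_i\|^2).
\]
Fix $t\in(0,1]$ and define
\[
b=\sqrt t\,a,\quad \Sigma=M+bb^\tp,\quad z_i=\frac{b_i}{1+\|b_i\|^2},\quad
u_i=\frac{\|b_i\|^2}{1+\|b_i\|^2},\quad u=\frac1p\sum_iu_i>0.
\]
Differentiation and the Sherman--Morrison formula give
\[
t\,y'(t)=u,\qquad t\,J'(t)=\avg_S\,b_S^\tp\Sigma(S)^{-1}b_S.
\]
We also have $z_i^\tp b_i=u_i$, $\|z_i\|^2=u_i(1-u_i)$, and $z_i^\tp\Sigma_{ii}z_i=u_i$. By \eqref{eq:spectral} and $\sum_iu_i^2\ge pu^2$,
\begin{align}
\sum_{i\ne j}z_i^\tp\Sigma_{ij}z_j
&=z^\tp(M-\Id)z+\sum_{i\ne j}u_iu_j\nonumber\\
&\le(p-1)r\sum_iu_i(1-u_i)+p^2u^2-\sum_iu_i^2\label{eq:usespectral}\\
&\le p(p-1)\,u\big[r(1-u)+u\big].\nonumber
\end{align}
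A uniform $k$-element set contains a given index with probability $k/p$, and a given pair with probability $\frac{k(k-1)}{p(p-1)}$. Therefore
\begin{align}
\avg_S z_S^\tp\Sigma(S)z_S
&\le ku\big[k-(k-1)(1-r)(1-u)\big]\nonumber\\
&\le ku\big[k-(k-1)(1-r)e^{-y(t)}\big].\label{eq:useamgm}
\end{align}
The last step is the AM--GM inequality $1-u=\frac1p\sum_i(1+\|b_i\|^2)^{-1}\ge e^{-y(t)}$. On the other hand, Cauchy--Schwarz gives
\[
(ku)^2=\Big(\avg_Sz_S^\tp b_S\Big)^2\le\Big(\avg_Sb_S^\tp\Sigma(S)^{-1}b_S\Big)\Big(\avg_Sz_S^\tp\Sigma(S)z_S\Big).
\]
Combining this with \eqref{eq:useamgm}, we get
\begin{align}\label{eq:ode}
J'(t)\ge\frac{k\,y'(t)}{k-(k-1)(1-r)e^{-y(t)}}=\frac d{dt}\ln\Big(ke^{y(t)}-(k-1)(1-r)\Big).
\end{align}

\emph{Step 3: integration.} Define $\hat r\in[0,1)$ by $1-\hat r=e^{-x}(1-r)$. Since $J(0)=y(0)=0$ and $y(1)=x$, integrating \eqref{eq:ode} gives
\[
J(1)\ge x+\ln\frac{1+(k-1)\hat r}{1+(k-1)r}.
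\]
By the matrix determinant lemma, $T_k(M+aa^\tp)=kx+T_k(M)-J(1)$. Hence
\[
T_k(M+aa^\tp)\le(k-1)x+\phi_k(r)-\ln\frac{1+(k-1)\hat r}{1+(k-1)r}=\phi_k(\hat r).
\]
This is \eqref{eq:rankone}.

\emph{Step 4: equality in the scalar case.} If \eqref{eq:rankone} is an equality, then by continuity so is \eqref{eq:ode} at $t=1$. Equality in \eqref{eq:useamgm} forces all $|a_i|$ to agree. Thus $a=\alpha\epsilon$, and $z$ is a positive multiple of $\epsilon$. Equality in \eqref{eq:usespectral} then gives $\sum_{i\ne j}\epsilon_i\epsilon_jM_{ij}=p(p-1)r$. Together with \eqref{eq:rms}, this implies $\sum_{i\ne j}(M_{ij}-r\epsilon_i\epsilon_j)^2\le0$.
\end{proof}

We now prove the proposition by induction on the number $n$ of blocks, for all block sizes at once. For $n\le2$, Definition~\ref{def:regular} imposes no condition. Let $n\ge3$, fix $P,Q,q,k$ as in that definition, and put $p=|P|\le n-1$.

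By the induction hypothesis and Theorem~\ref{thm:nonlinear}, every positive definite $M$ with $p$ blocks satisfies $\rho_2(M)\le\rho_k(M)$. After congruence by the block diagonal matrix with blocks $M_{ii}^{-1/2}$, Lemma~\ref{lem:rankone} therefore applies to every such $M$. It shows that $M'=M+aa^\tp$ satisfies
\begin{align}\label{eq:monotone}
\big(1-\rho_k(M')\big)\prod_i|M'_{ii}|^{1/p}\ge\big(1-\rho_k(M)\big)\prod_i|M_{ii}|^{1/p}.
\end{align}
A positive semidefinite matrix is a finite sum of matrices $aa^\tp$. So \eqref{eq:monotone} holds whenever $M'-M$ is positive semidefinite.

Let $C=K/Q$, $M'=C(P)$, and $M=(K/(Q+q))(P)$. The quotient formula for Schur complements gives $M'-M=C_{Pq}C_{qq}^{-1}C_{Pq}^\tp$, where $C_{Pq}=(C_{iq})_{i\in P}$. This matrix is positive semidefinite. Moreover,
\[
\rho_k(M')=\rho_k(P\mid Q),\qquad \rho_k(M)=\rho_k(P\mid Q+q),\qquad
\ln\frac{|M'_{ii}|}{|M_{ii}|}=I_f(i;q\mid Q).
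\]
Hence \eqref{eq:monotone} is \eqref{eq:regular}, and the induction is complete.

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
Take $f(S)=\ln|K(S)|$, which is regular by Proposition~\ref{prop:gauss}. Then $\rho_k=\rho_k(Q^{\mathrm c}\mid Q)$, and the three members of \eqref{eq:Uold} are the exponentials of $N_k(Q)$, $L_{1,k}(Q)$, and $B_k(Q)$. Theorem~\ref{thm:nonlinear} gives the ordering of the $\rho_k$ and \eqref{eq:Uchain}--\eqref{eq:Uold}. It also gives the strictness claim, because $T_k(Q^{\mathrm c}\mid Q)=0$ only if $K/Q$ is block diagonal.

From now on we are in the scalar case. If $K/Q=\Delta E_p(\rho)\Delta$, then $G_k(Q)=D_k(\rho)$ for all $k$. So all $\rho_k$ equal $\rho$, and $U_k(Q)=|K|$. This proves sufficiency in (i). Applied to $Q'$ and combined with $|K|\le U_k(Q)\le U_k(Q')$, it proves sufficiency in (ii). For (iii), take the direct sum of $K(Q)$ and $\Delta E_p(\rho_k)\Delta$, where $\Delta_{ii}^2=(K/Q)_{ii}$.

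For necessity, we prove the following claim.
\begin{quote}
If $2\le k<|Q^{\mathrm c}|$ and $U_k(Q+q)=U_k(Q)$ for some $q\notin Q$, then $K/Q$ is equicorrelated.
\end{quote}
The claim gives (i), since $|K|\le U_k(Q+q)\le U_k(Q)$. Applied to $Q'$, it gives (ii), since $U_k(Q)\le U_k(Q'+q)\le U_k(Q')$ for $q\in Q\setminus Q'$.

To prove the claim, write $Q^{\mathrm c}=P+q$ with $q\notin P$, put $m=|P|+1$, and use the notation \eqref{eq:params}. If $\rho=0$, then $G_k(Q)=1$, so $K/Q$ is diagonal and hence equicorrelated.

Suppose $\rho>0$. By assumption \eqref{eq:onestep} is an equality, so every step of \eqref{eq:master} with $\ell=m$ is an equality. Lemma~\ref{lem:scalar}(a) gives $s=\rho$. Lemma~\ref{lem:scalar}(b) then gives $\delta=0$ and $r=\rho/(1+\rho)$. In particular,
\[
e^{-x}=\frac{1-s}{1-r}=1-\rho^2<1.
\]
By a positive diagonal congruence, bring $K/Q$ to the form
\[
\begin{pmatrix}M+aa^\tp&a\\a^\tp&1\end{pmatrix},
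\]
where the last index is $q$ and $M$ has unit diagonal. Then $r=\rho_k(M)\ge\rho_2(M)$, $s=\rho_k(M+aa^\tp)$, and $x=\avg_{i\in P}\ln(1+a_i^2)$. Since $x>0$, we have $a\ne0$. Since $\delta=0$, equality holds in \eqref{eq:rankone}.

Lemma~\ref{lem:rankone} now gives $a=\alpha\epsilon$ and $M_{ij}=r\epsilon_i\epsilon_j$ for $i\ne j$, with $1+\alpha^2=e^x$. The correlation between $i\in P$ and $q$ is therefore
\[
\frac{\epsilon_i\alpha}{\sqrt{1+\alpha^2}}=\epsilon_i\sqrt{1-e^{-x}}=\epsilon_i\rho.
\]
The correlation between distinct $i,j\in P$ is
\[
\epsilon_i\epsilon_j\frac{r+\alpha^2}{1+\alpha^2}=\epsilon_i\epsilon_j\big(1-(1-r)e^{-x}\big)=\epsilon_i\epsilon_j\rho.
\]
Thus $K/Q$ is equicorrelated.

\section{Proofs of Corollaries~\ref{cor:eig} and~\ref{cor:fischer}}\label{app:cor}
In the notation of Corollary~\ref{cor:eig}, the case of \cite[Theorem~7]{JakharKCP26} in which the subsets have the full size $m$ states that
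\[
\prod_{i=1}^{m+\ell}\lambda_i\le|K([p+1:p+\ell])|\,\frac{|K([1:m]\cup Q)|}{|K(Q)|}.
\]
Applying \eqref{eq:Uchain} to the matrix $K([1:m]\cup Q)$, with conditioning set $Q$, gives \eqref{eq:eig}.

For Corollary~\ref{cor:fischer}, regard $K/Q$ as a matrix with the $m$ blocks $S_1,\dots,S_m$. Apply \eqref{eq:Uchain} to it with empty conditioning set, and multiply by $|K(Q)|$. Finally, $D_m(\rho)=1$ only if $\rho=0$, and this happens only if $K/Q$ is block diagonal.

\end{document}
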